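# How Far Can a Hybrid Stray? Causal Attribution with Exact Growth Rates and a Sharp Estimation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal attribution explains a change in an alarm score through hybrid structural causal models (SCMs), which mix the mechanisms of a reference regime and an incident regime. Only the two regimes are observed, yet the known plug-in error bound depends on the worst of exponentially many hybrids. We ask how far the regimes control their hybrids.

Consider linear SCMs of depth $h$ whose covariances agree within a factor $\kappa$ in every direction. Up to polynomial factors, and regardless of the number of variables, the largest hybrid amplification is $\alpha^h$ and the largest Shapley attribution of a normalized linear score is $\beta^h$. Here $\alpha=\theta_3(\kappa^{-2})/\theta_2(\kappa^{-2})$ is a ratio of Jacobi theta constants and $\beta=(\alpha+\alpha^{-1})/2$. Both exceed one for every $\kappa>1$.

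When $\log\kappa=\nu/\log h$, hybrids are polynomially bounded exactly for $\nu\le\pi^2/2$. Attributions of linear and quadratic scores are polynomially bounded, and estimable from polynomially many Gaussian samples, exactly for $\nu\le\pi^2$. The upper bounds come from a Schwarz lemma on an ellipse, and systems with two variables per level give the lower bounds.

## 1 Introduction

When an alarm score moves, an operator needs to know which mechanisms are responsible. Causal change attribution replaces reference mechanisms by incident mechanisms one at a time and averages the effects over all orders (Budhathoki et al. 2021). Takada and Shingaki (2026) resolve this report into structural functions and noise laws. They compute it exactly for linear SCMs with quadratic scores and bound its estimation error. Their bound is governed by a constant $a_*$, the largest norm of the noise-to-state map over all hybrids.

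Data come from only two of these systems. The question is therefore whether two similar regimes force their hybrids, and the report built from them, to stay moderate. If so, accuracy can be certified from the observed regimes. If not, the report may be dominated by instabilities that occur in neither regime.

Existing results leave this open. The plug-in theorem of Takada and Shingaki (2026, Theorem 4.5) assumes stable endpoints, but separately requires slope errors of order $o(1/a_*)$ and carries factors up to $a_*^3$. Semiparametric guarantees assume overlap and a fixed number of mechanisms (Quintas-Martinez et al. 2024). Randomly switched dynamics show that mixing stable systems can create instability (Benaïm et al. 2014; Lawley et al. 2014), but do not relate it to the distance between two observed distributions.

We describe a pair of regimes by the depth $h$ of their causal graph and the largest factor $\kappa$ by which any variance changes. The pair defines a matrix function on the unit disk, and the covariance constraint confines a scalar function derived from it to an ellipse. The conformal geometry of that ellipse gives the growth rates.

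Our contributions are:

- **Exact growth rates.** For every $\kappa>1$, we determine the exponential growth rate in $h$ of the worst hybrid and of the worst linear-score attribution. For quadratic scores, we determine the exponent within a universal factor.
- **Two sharp thresholds.** Hybrids become unstable at $\log\kappa\,\log h=\pi^2/2$, whereas attributions become unstable at $\log\kappa\,\log h=\pi^2$.
- **Endpoint-only estimation guarantees.** We give a plug-in bound involving neither $a_*$ nor the number of variables. For linear scores, we determine the exponential rate of the minimax sample size.

## 2 Attribution between Nearby Regimes

**Endpoints, players, and score.** We use the game of Takada and Shingaki (2026). Regime $r\in\{0,1\}$ is the SCM
$$x=B^{(r)\top}x+e,\qquad x\in\mathbb R^d,$$
where both slope matrices are strictly upper triangular. The noise coordinates are independent, with means $\mu_j^{(r)}$ and variances $\omega_j^{(r)}>0$. Player $\mathtt F_j$ switches column $j$ of the slope matrix, and player $\mathtt Q_j$ switches the law of $e_j$.

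A coalition $U$ defines a hybrid $M^U$ with slopes $B^U$. Its value $T(M^U)$ is the expectation of
$$\tau(x)=x^\top Wx+z^\top x,\qquad W=W^\top .$$
The score is *linear* if $W=0$. Let $\widetilde T(p)$ be the expected value when each player $u$ joins independently with probability $p_u$. The Shapley vector is (Owen 1972)
$$\Phi_u=\int_0^1\partial_u\widetilde T(t\mathbf 1)\,dt. \tag{1}$$

**Depth and covariance ratio.** Unmarked norms are Euclidean or operator norms. Put
$$\Omega_r=\operatorname{Diag}(\omega^{(r)}),\qquad V_r=(I-B^{(r)\top})^{-1}\Omega_r^{1/2},\qquad \Sigma_r=V_rV_r^\top .$$
For an integer $h\ge1$ and a real $\kappa>1$, a problem is *$(h,\kappa)$-admissible* if it satisfies three conditions.

- **(D) Depth.** There are levels $\ell(j)\in\{0,\dots,h\}$ that strictly increase along every edge of either regime.
- **(C) Covariance ratio.** $\kappa^{-1}\Sigma_0\preceq\Sigma_1\preceq\kappa\Sigma_0$.
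- **(N) Normalization.** $\|V_0^\top WV_0\|\le1$, $\|V_0^\top z\|\le1$, and $\|\Omega_0^{-1/2}\mu^{(r)}\|\le1$ for both $r$.

Condition (N) admits the Mahalanobis score $x^\top\Sigma_0^{-1}x$ and every standardized coordinate. Since $\Phi$ has degree at most two in the means, larger means cost only a quadratic factor.

**Extremal quantities.** Taking suprema over all admissible problems, in every dimension $d$, define
$$\mathcal A(h,\kappa)=\sup\max_U\bigl\|V_0^{-1}(I-B^{U\top})^{-1}\Omega_0^{1/2}\bigr\|,$$
$$\mathcal S_1(h,\kappa)=\sup_{W=0}\|\Phi\|_\infty,\qquad \mathcal S_2(h,\kappa)=\sup\|\Phi\|_\infty .$$
The first quantity is the worst value of $a_*=\max_U\|(I-B^U)^{-1}\|$, measured in reference units. In particular, $a_*\le\|V_0\|\,\|\Omega_0^{-1/2}\|\,\mathcal A(h,\kappa)$.

**Causal-order replacement.** Some replacement orders are always stable.

**Proposition 2.1 (Causal orders are stable).** *Suppose that each $\mathtt F_j$ arrives after the function players of all ancestors of $j$ in the union of the two graphs. In an admissible problem, every marginal contribution along this order is at most $C\kappa^{14}$ in absolute value, for a universal constant $C$.*

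This bounds causal-path attribution (Quintas-Martinez et al. 2024) and asymmetric Shapley values supported on such orders (Frye et al. 2020), uniformly in $h$ and $d$. Any growth must come from the other orders that the symmetric Shapley value includes. The proof is in Supplement Sec. B.4.

**Relation to causal attribution and stability theory.** Zhou et al. (2026) favor ordered allocation because of the estimand it targets. Bellot (2026) discusses instability from weak overlap and confounding, and Caraker et al. (2026) study instability from collinearity. Our examples have no hidden confounding and have well-conditioned covariances.

Norms of inverses of row-wise mixtures also serve as error constants for linear complementarity problems (Chen and Xiang 2006). Cholesky perturbation bounds lose a factor of order $\log d$ (Drmač et al. 1994; Edelman and Mascarenhas 1995). Combined with a Neumann series, they control all hybrids when $\log\kappa\,\log d$ is small enough. They give neither growth rates nor sharp thresholds.

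Three ideas in our proofs are borrowed. Exponential diagonal rescaling goes back to Combes and Thomas (1973). Khargonekar and Tannenbaum (1985) compute stability margins through conformal maps and the Schwarz–Pick lemma. Bounds on $X$ and $X^{-1}$ place the numerical range of $X+X^{-1}$ in an ellipse, a connection developed by Agler et al. (2024).

**Why hybrids can stray.** Take a chain $x_0\to\dots\to x_h$ with $h=2m$ and unit noise variances. The odd edges have weight $b>0$ in the reference and vanish in the incident. The even edges do the reverse. Each regime splits into components with at most two nodes, so (C) holds with $\kappa=(1+b)^4$.

Let the root mean move from $0$ to $1$, let the other noise means be zero, and take $\tau=x_h$. The expected score is zero in both regimes, but
$$\Phi_{\mathtt Q_0}=b^h\int_0^1t^m(1-t)^m\,dt\ \ge\ \frac{(b/2)^h}{h+1}.$$
This example needs a large shift. The next section shows that every $\kappa>1$ permits exponential growth.

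## 3 Exact Growth of Hybrids and Attributions

**Growth constants.** With sums over integers, define
$$\alpha(\kappa)=\frac{\theta_3(\kappa^{-2})}{\theta_2(\kappa^{-2})}=\frac{\sum_{n\text{ even}}\kappa^{-n^2/2}}{\sum_{n\text{ odd}}\kappa^{-n^2/2}},\qquad \beta(\kappa)=\frac{\alpha(\kappa)+\alpha(\kappa)^{-1}}2. \tag{2}$$
As $\kappa\to\infty$, we have $\alpha\sim\sqrt\kappa/2$ and $\beta\sim\sqrt\kappa/4$. Poisson summation gives
$$\alpha=\frac{\sum_n q^{n^2}}{\sum_n(-1)^nq^{n^2}},\qquad q=e^{-\pi^2/(2\log\kappa)}.$$
Hence $1<\beta<\alpha$, and as $\kappa\downarrow1$,
$$\log\alpha\sim4e^{-\pi^2/(2\log\kappa)},\qquad\log\beta\sim8e^{-\pi^2/\log\kappa}. \tag{3}$$

Throughout, $C$ denotes a universal constant whose value may change. We write $a\lesssim b$ if
$$a\le\Gamma^Cb,\qquad \Gamma=\frac{(h+1)\kappa^2}{\kappa-1}\ge8 .$$
Thus $\lesssim$ hides a fixed polynomial in $h$, $\kappa$, and $1/(\kappa-1)$. It hides no dependence on $d$.

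**Theorem 3.1 (Hybrid amplification).** *For all $h\ge1$ and $\kappa>1$,*
$$\alpha^h\ \lesssim\ \mathcal A(h,\kappa)\ \le\ \frac{53(h+1)\kappa^4}{(\kappa-1)^2}\,\alpha^h .$$

**Theorem 3.2 (Shapley attribution).** *For all $h\ge1$ and $\kappa>1$,*
$$\beta^h\lesssim\mathcal S_1(h,\kappa)\lesssim\beta^h, \tag{4}$$
$$\beta^{2h}\lesssim\mathcal S_2(h,\kappa)\lesssim\min\{\alpha^{2h},\beta^{Ch}\}. \tag{5}$$
*Every admissible problem with $d$ variables also satisfies*
$$\|\Phi\|_\infty\lesssim d\,\beta^{(2+C\log\kappa)h}. \tag{6}$$

All the lower bounds hold for Gaussian problems with $d=2h+2$ and a standard normal reference. The score is a single coordinate in (4) and the Mahalanobis score in (5). Both noise-to-state maps have norm at most $\kappa$ in these examples, so endpoint stability does not bound $a_*$.

**Corollary 3.3 (Two thresholds).** *Fix $\nu>0$, let $\log\kappa=\nu/\log h$, and let $h\to\infty$.*

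1. *$\mathcal A$ is polynomially bounded in $h$ if and only if $\nu\le\pi^2/2$. Otherwise $\log\mathcal A\sim4h^{1-\pi^2/(2\nu)}$.*
2. *Each of $\mathcal S_1,\mathcal S_2$ is polynomially bounded if and only if $\nu\le\pi^2$. Otherwise $\log\mathcal S_1\sim8h^{1-\pi^2/\nu}$ and $\log\mathcal S_2=\Theta(h^{1-\pi^2/\nu})$.*
3. *If $\nu>\pi^2$ and $2h+2\le d\le h^{O(1)}$, the largest quadratic-score attribution in dimension $d$ has logarithm asymptotic to $16h^{1-\pi^2/\nu}$.*

The corollary follows by substituting (3) into the theorems, since $\Gamma=h^{1+o(1)}$. For nearby regimes, Shapley averaging roughly squares the depth at which exponential growth begins.

**Where the constants come from.** Damp each edge by a factor $\lambda<1$ for every level that it crosses. If a hybrid is stable after damping, its original amplification is at most about $\lambda^{-h}$.

An averaged hybrid can lose stability only if some vector is nearly reversed as the damping factor increases from $0$ to $\lambda$. We encode the motion of this vector by an analytic map from the disk into an ellipse with foci $\pm1$. A reversal requires travel from one focus to the other, and the pseudohyperbolic distance between the foci is $1/\beta$. For an individual hybrid, a reflection reduces the problem to the same statement with $\kappa^2$ and $\lambda^2$, which gives $\alpha$. Factoring the conformal map produces the extremal SCMs. Supplement Secs. B.1–B.5 give the proofs.

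## 4 Endpoint-Only Plug-in Estimation

**Plug-in attribution and ranking.** Consider any fitted endpoints whose slopes respect the levels in (D), and let $\widehat\Phi$ be their Shapley vector. Set
$$E_r=\Omega_r^{-1/2}(\widehat B^{(r)}-B^{(r)})^\top V_r,$$
$$\eta=\max_{r}\max\Bigl\{\|E_r\|,\ \bigl\|\Omega_0^{-1/2}(\widehat\mu^{(r)}-\mu^{(r)})\bigr\|,\ \max_j\bigl|\widehat\omega_j^{(r)}/\omega_j^{(r)}-1\bigr|\Bigr\}.$$

**Theorem 4.1 (Endpoint-only attribution error).** *Let the problem be $(h,\kappa)$-admissible, with a score of degree at most $k\in\{1,2\}$. If $0<\delta\le1/10$ and $\eta\le\delta/2$, then*
$$\|\widehat\Phi-\Phi\|_\infty\le33(h+1)\,\mathcal S_k(h,e^{8\delta}\kappa)\,\frac\eta\delta .$$

The bound is deterministic, so it applies to reference-anchored estimators as well as to least squares. The leading players are identified whenever the bound is below half their gap from the rest.

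**Minimax sample size.** Suppose that the levels and the score are known and that $n$ independent rows are observed in each regime. Let $n_k(h,\kappa,d)$ be the least $n$ for which some estimator has $\ell_\infty$ error at most $1/2$ with probability at least $2/3$. The guarantee must hold for every admissible Gaussian problem with $d$ variables and score degree at most $k$.

**Theorem 4.2 (Sample complexity).** *For $d\ge2h+2$, $k\in\{1,2\}$, and $0<\delta\le1/10$,*
$$\beta^{2h}\ \lesssim\ n_k(h,\kappa,d)\ \lesssim\ d^2\delta^{-2}\,\mathcal S_k(h,e^{8\delta}\kappa)^2 .$$
*The lower bound also holds for recovering the sign of a largest attribution. It holds even when $\|\Phi\|_\infty=1$ and the reference law, all slopes, and all variances are known.*

**Corollary 4.3 (Sharp estimation threshold).** *Let $h\to\infty$ with $2h+2\le d\le h^{O(1)}$. For fixed $\kappa$, $n_1^{1/h}\to\beta(\kappa)^2$. For $\log\kappa=\nu/\log h$, each of $n_1,n_2$ is polynomially bounded if and only if $\nu\le\pi^2$.*

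In the window $\pi^2/2<\nu\le\pi^2$, a guarantee that requires slope errors $o(1/a_*)$ can demand superpolynomial accuracy. The plug-in report nevertheless succeeds with polynomially many samples. Beyond $\pi^2$, no estimator does so uniformly. The proofs are in Supplement Sec. B.6.

## 5 Numerical Values

Table 1 evaluates (2). The last two columns give the number of levels over which $\alpha^h$ and $\beta^h$ grow tenfold.

| $\kappa$ | $\alpha$ | $\beta$ | Levels: worst hybrid | Levels: linear-score attribution |
|---:|---:|---:|---:|---:|
| 2 | 1.0032 | 1.0000052 | 711 | $4.4\times10^5$ |
| 4 | 1.1207 | 1.0065 | 20.2 | 356 |
| 10 | 1.6126 | 1.1164 | 4.8 | 20.9 |
| 25 | 2.5080 | 1.4534 | 2.5 | 6.2 |
| 100 | 5.0010 | 2.6005 | 1.4 | 2.4 |

*Table 1: Worst-case growth per level, without polynomial prefactors.*

If no variance changes by more than a factor of two, the exponential factor in the attribution is negligible at depths in the thousands. A tenfold variance change makes it relevant at a few dozen levels.

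## 6 Conclusion and Limitations

Depth and covariance ratio determine how far the hybrids of two linear SCMs can stray. Shapley averaging reduces the growth rate from $\alpha$ to $(\alpha+\alpha^{-1})/2$ for linear scores, and causal-order replacement removes the growth.

For quadratic scores the threshold is sharp, but we have not determined the exact rate at fixed $\kappa$. The polynomial prefactors and the constants in (5)–(6) are not optimized. The extremal systems change mechanisms at every level, with no restriction on in-degree, and we do not claim that they are typical. Nonlinear mechanisms, cycles, and confounding are not covered.

---

# Supplementary Material

**Appendix organization.** Appendix A extends the results to localized shifts and paired players. Appendix B contains the proofs.

## A Extensions and Closest-Work Reductions

**Only changed mechanisms count toward depth.** Let $\ell(j)$ be the largest number of nodes with changed slopes on a directed path of the union graph ending at $j$. The matrix $N$ in (B-1) has $N_{jk}\ne0$ only if the slopes of $j$ changed and $k$ is a proper ancestor of $j$. In that case $\ell(j)>\ell(k)$. The upper bounds in Theorems 3.1 and 3.2 use no other property of the levels. They therefore hold whenever every directed path meets at most $h$ nodes with changed slopes.

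**Paired-node reduction for linear scores.** Budhathoki et al. (2021) switch $\mathtt F_j$ and $\mathtt Q_j$ together. The identity $\mathbb Ey=Gm$ in Sec. B.3 does not require these two switches to be independent. For a linear score, (1) therefore shows that the paired value is $\Phi_{\mathtt F_j}+\Phi_{\mathtt Q_j}$. One of these terms vanishes at the node used in the lower bound of Sec. B.5. Thus (4) also holds for node-wise attribution of a change in a mean.

## B Proofs and Technical Lemmas

We first reduce the problem to a matrix function on the unit disk $\mathbb D$. We then prove an angle bound and a moment bound, followed by the upper bounds, the constructions, and the estimation results.

### B.1 Whitening and damping

Put $y=V_0^{-1}x$ and $\xi=\Omega_0^{-1/2}e$. Let $D$ be the diagonal zero–one matrix that marks the switched functions. The hybrid equations become
$$(I+DN)y=\xi,\qquad N=\Omega_0^{-1/2}(B^{(0)}-B^{(1)})^\top V_0 . \tag{B-1}$$
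Here $N_{jk}\neq0$ only if $k$ is a proper ancestor of $j$ in the union graph, and hence $\ell(j)>\ell(k)$. The matrix in the definition of $\mathcal A$ is $(I+DN)^{-1}$. The score has coefficients $W_0=V_0^\top WV_0$ and $z_0=V_0^\top z$.

Set $\Lambda=\Omega_0^{1/2}\Omega_1^{-1/2}$ and $L=\Lambda(I+N)$. The incident covariance of $y$ is $(L^\top L)^{-1}$. Condition (C) therefore says that the singular values of $L$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

Call a square-matrix function $X$ *$R$-bounded* if it is analytic on $\mathbb D$, continuous on $\overline{\mathbb D}$, has real Taylor coefficients, and has all singular values in $[1/R,R]$.

Let $Y_\zeta=\operatorname{Diag}(\zeta^{\ell(j)})$, and define
$$L(\zeta)=Y_\zeta LY_\zeta^{-1},\qquad N(\zeta)=Y_\zeta NY_\zeta^{-1}.$$
Both $L(\zeta)$ and its inverse extend to polynomials in $\zeta$, and $L(0)=\Lambda$. On the unit circle they are unitarily similar to $L$ and $L^{-1}$. By the maximum principle, $L(\cdot)$ is $\sqrt\kappa$-bounded. In particular $\|N(\zeta)\|\le\kappa+1$, and the whitened noise variances lie in $[1/\kappa,\kappa]$.

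For $0<\lambda\le1$, the substitution $y\mapsto Y_\lambda y$ leaves the game unchanged and replaces
$$(N,\xi,W_0,z_0)\quad\text{by}\quad\bigl(N(\lambda),\,Y_\lambda\xi,\,Y_\lambda^{-1}W_0Y_\lambda^{-1},\,Y_\lambda^{-1}z_0\bigr). \tag{B-2}$$
We have $\|Y_\lambda\|\le1$ and $\|Y_\lambda^{-1}\|\le\lambda^{-h}$.

### B.2 A Schwarz lemma on an ellipse

For $R>1$, let
$$\mathcal E_R=\{w\in\mathbb C:|w-1|+|w+1|<R+R^{-1}\}.$$
We use Schwarz's classical formula for its Riemann map (Nehari 1952, Ch. VI; Kanas and Sugawa 2006). The conformal map $\varphi:\mathcal E_R\to\mathbb D$ with $\varphi(0)=0$ and $\varphi'(0)>0$ is odd and increasing on the real axis, and
$$\varphi(1)=\theta_2(R^{-4})/\theta_3(R^{-4})=1/\alpha(R^2).$$
It extends to a homeomorphism of the closures. Since $\mathcal E_R\subset R\mathbb D$, the Schwarz lemma for $\varphi^{-1}/R$ gives $\alpha(R^2)\le R$.

Define
$$c_R(\zeta)=\varphi^{-1}\Bigl(\frac{\varphi(1)-\zeta}{1-\varphi(1)\zeta}\Bigr),\qquad \rho_R=\frac{2\varphi(1)}{1+\varphi(1)^2}=\frac1{\beta(R^2)}\ge\frac1R .$$
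Then $c_R$ maps $\mathbb D$ conformally onto $\mathcal E_R$ and decreases on $(-1,1)$. It satisfies $c_R(0)=1$ and $c_R(\rho_R)=-1$.

The Landen identities $\theta_3(q)^2=\theta_3(q^2)^2+\theta_2(q^2)^2$ and $\theta_2(q)^2=2\theta_2(q^2)\theta_3(q^2)$ give $\beta(\kappa^2)=\alpha(\kappa)^2$. Hence
$$\rho_{\sqrt\kappa}=\beta^{-1},\qquad\rho_\kappa=\alpha^{-2}. \tag{B-3}$$
Finally, put $\delta_R=(R-1)^2/(4R)$ and $s_R=(R-R^{-1})/2$.

**Lemma B.1 (Distance from the focus).**
$$1+c_R(\lambda)\ge\delta_R(\operatorname{artanh}\rho_R-\operatorname{artanh}\lambda)\qquad(0\le\lambda\le\rho_R),$$
$$1+c_R(\lambda)\le-\delta_R(\lambda-\rho_R)\qquad(\rho_R\le\lambda<1).$$

*Proof.* We have $R+R^{-1}=2+4\delta_R$. So $\mathcal E_R$ contains the open disk of radius $\delta_R$ around each point of $[-1-\delta_R,1]$. Applying Schwarz–Pick to $c_R^{-1}$ on these disks gives
$$|c_R'(\lambda)|\ge\frac{\delta_R}{1-\lambda^2}\qquad\text{whenever }c_R(\lambda)\in[-1-\delta_R,1].$$
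Integrate between $\lambda$ and $\rho_R$. If $c_R(\lambda)<-1-\delta_R$, the second claim is immediate. ∎

**Lemma B.2 (Angle bound).** *Let $X$ be $R$-bounded, let $v$ be a real unit vector, and let $0\le\lambda<1$. Let $\vartheta\in[0,\pi]$ be the angle between $X(0)v$ and $X(\lambda)v$, and put $\gamma=\cos(\vartheta/2)$. Take $\lambda_*=\lambda$; if $X(0)=I$, one may instead take $\lambda_*=\lambda^2$. If $\lambda_*\le\rho_R$, then*
$$2\gamma(\gamma+s_R)\ge\min\{1,\ \delta_R(\operatorname{artanh}\rho_R-\operatorname{artanh}\lambda_*)\}. \tag{B-4}$$
*In particular, if $\lambda_*=\rho_Rh/(h+1)$, then*
$$\gamma\ge\frac{(R-1)^2}{8R^3(h+1)}. \tag{B-5}$$

*Proof.* Put $u=X(0)v/\|X(0)v\|$ and
$$f(\zeta)=\tfrac12\bigl(u^\top X(\zeta)v+v^\top X(\zeta)^{-1}u\bigr).$$
For real $\theta$, a singular value decomposition gives
$$\operatorname{Re}(e^{i\theta}f)=\tfrac12\operatorname{Re}\,u^\top\bigl(e^{i\theta}X+e^{-i\theta}(X^*)^{-1}\bigr)v\le\tfrac12\max_{1/R\le\sigma\le R}\bigl|e^{i\theta}\sigma+e^{-i\theta}\sigma^{-1}\bigr|.$$
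The maximum is attained at $\sigma=R$, where the right side is the support function of $\mathcal E_R$. Thus $f$ maps into $\overline{\mathcal E_R}$. Also $f(0)=\frac12(\|X(0)v\|+\|X(0)v\|^{-1})\ge1$.

We claim that $f(\lambda)\ge c_R(\lambda_*)$. This is clear if $f$ is constant. Otherwise $g=c_R^{-1}\circ f$ maps $\mathbb D$ into itself, is real on the real axis, and has $g(0)\le0$. Schwarz–Pick gives
$$g(\lambda)\le\frac{g(\lambda)-g(0)}{1-g(0)g(\lambda)}\le\lambda .$$
If $X(0)=I$, then $u=v$, $f(0)=1$, and $f'(0)=0$. In that case $g(0)=g'(0)=0$, so $g(\lambda)\le\lambda^2$. The claim follows because $c_R$ is decreasing.

If $\vartheta\le\pi/2$, then $2\gamma^2\ge1$ and (B-4) holds. Otherwise write $X(\lambda)v=bu'$ with $b>0$ and $\|u'\|=1$. Write $u=\cos\vartheta\,u'+u''$, where $u''\perp u'$ and $\|u''\|=\sin\vartheta$. Then
$$2f(\lambda)=(b+b^{-1})\cos\vartheta+u''^\top\bigl(X(\lambda)^{-\top}-X(\lambda)\bigr)v\le2\cos\vartheta+2s_R\sin\vartheta .$$
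Hence $1+c_R(\lambda_*)\le2\gamma^2+2s_R\gamma$, and Lemma B.1 gives (B-4).

For (B-5), use $\gamma+s_R\le R$ and $\operatorname{artanh}\rho_R-\operatorname{artanh}\lambda_*\ge\rho_R-\lambda_*\ge1/(R(h+1))$. ∎

### B.3 Dimension-free marginal contributions

Fix $\lambda\in(0,1]$ and switching probabilities $p\in[0,1]^{2d}$. Write $p_j$ for the probability of $\mathtt F_j$, and put
$$q_j=p_j(1-p_j),\quad G=\bigl(I+\operatorname{Diag}(p_j)N(\lambda)\bigr)^{-1},\quad K=N(\lambda)G,\quad H_{jk}=q_jK_{jk}^2 .$$
The matrix $H$ is nilpotent.

**Lemma B.3 (Moment bound).** *Suppose that $\|G\|\le g$, and that $(I-H)^{-1}$ has norm at most $\chi$ on both $\ell_1$ and $\ell_\infty$. Then every player $u$ satisfies*
$$|\partial_u\widetilde T(p)|\le C(\kappa g)^7\bigl(\chi^2\lambda^{-2h}\|W_0\|+\lambda^{-h}\|z_0\|\bigr).$$

*Proof.* Work in the damped coordinates (B-2), and denote their data by $N,\xi,W,z$. Draw the switches at random. Let $m_j$ and $\bar\omega_j$ be the mean and variance of the resulting mixture $\xi_j$. Then $\|m\|\le2$ and $\bar\omega_j\le\kappa+1$. Equation (B-1) becomes
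$$y=G(m+w),\qquad w_j=(\xi_j-m_j)-(D_{jj}-p_j)(Ny)_j .$$

Order the nodes by level. The variable $(Ny)_j$ is determined by the switches and noises of earlier nodes. The variables $D_{jj}$ and $\xi_j$ are independent of these and of each other. So the $w_j$ are martingale differences, with variances $\sigma_j=\bar\omega_j+q_j\mathbb E(Ny)_j^2$.

Put $Z=mm^\top+\operatorname{Diag}(\sigma)$. We obtain a closed form of the moment recursion of Takada and Shingaki (2026):
$$\mathbb Ey=Gm,\qquad\widetilde T=\operatorname{tr}(WGZG^\top)+z^\top Gm,\qquad\sigma_j=\bar\omega_j+q_j(KZK^\top)_{jj}. \tag{B-6}$$
Let $a=2\kappa g$, which bounds $\|G\|$ and $\|K\|$. Since $((I-H)\sigma)_j=\bar\omega_j+q_j(Km)_j^2$, we have $\|Z\|\le C\chi a^2$.

The identities (B-6) are polynomial in $p$, so they can be differentiated anywhere on the cube. Let a dot denote $\partial_u$. If $u=\mathtt F_k$, then
$$\dot G=-G\mathbf e_k\mathbf e_k^\top K,\qquad\dot K=-K\mathbf e_k\mathbf e_k^\top K,$$
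where $\mathbf e_k$ is a coordinate vector. For a law player both derivatives vanish. In either case their trace norms are at most $a^2$. Each of $\dot m,\dot{\bar\omega},\dot q$ has at most one nonzero coordinate, of size at most $C\kappa$.

Differentiating the last identity in (B-6) gives
$$((I-H)\dot\sigma)_j=\dot{\bar\omega}_j+\dot q_j(KZK^\top)_{jj}+2q_j\bigl(\dot KZK^\top+K\dot mm^\top K^\top\bigr)_{jj}.$$
The $\ell_1$ norm of the diagonal of a matrix is at most its trace norm. Thus $\|\dot\sigma\|_1\le C\chi^2a^5$, and the trace norm of $\dot Z$ satisfies the same bound. Finally,
$$\partial_u\widetilde T=2\operatorname{tr}(W\dot GZG^\top)+\operatorname{tr}(WG\dot ZG^\top)+z^\top(\dot Gm+G\dot m)$$
has absolute value at most $Ca^7(\chi^2\|W\|+\|z\|)$. Now use (B-2). ∎

At a vertex of the cube, $H=0$ and $\partial_u\widetilde T$ is a marginal contribution.

### B.4 Upper bounds

*Proof of Proposition 2.1.* At each step, the set $S$ of nodes with switched functions is closed under taking ancestors. Hence $I+DN=(I+N)_{SS}\oplus I$, and $I+N$ is block triangular with respect to $(S,S^c)$. The inverse of $(I+N)_{SS}$ is therefore a submatrix of $(I+N)^{-1}=L^{-1}\Lambda$, which has norm at most $\kappa$. Apply Lemma B.3 with $\lambda=\chi=1$ and $g=\kappa$. ∎

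*Proof of the upper bound in Theorem 3.1.* Fix $D$, let $J=2D-I$, and put
$$X(\zeta)=JL(\zeta)^{-1}JL(\zeta).$$
This function is $\kappa$-bounded. Since $J$ commutes with $\Lambda$, we have $X(0)=I$.

Take $\lambda^2=\alpha^{-2}h/(h+1)$. By (B-3) and (B-5), the half-angle between $v$ and $X(\lambda)v$ has cosine at least
$$\gamma=\frac{(\kappa-1)^2}{8\kappa^3(h+1)}.$$
Projecting on the bisector gives $\|v+X(\lambda)v\|\ge\gamma\|v\|$. If $Dv=v$, then
$$v+X(\lambda)v=JL(\lambda)^{-1}\bigl(L(\lambda)J+JL(\lambda)\bigr)v=2JL(\lambda)^{-1}DL(\lambda)v .$$
Consequently $\|DL(\lambda)v\|\ge\gamma\|v\|/(2\sqrt\kappa)$ for such $v$.

Now suppose $(I+DN(\lambda))y=\xi$. Then
$$(I-D)y=(I-D)\xi,\qquad DL(\lambda)Dy=D\Lambda\xi-DL(\lambda)(I-D)\xi .$$
The last vector has norm at most $2\sqrt\kappa\|\xi\|$, so
$$\|(I+DN(\lambda))^{-1}\|\le1+4\kappa/\gamma . \tag{B-7}$$
Undoing the damping costs a factor $\lambda^{-h}\le\sqrt e\,\alpha^h$. Since $(h+1)\kappa^4/(\kappa-1)^2\ge32$ and $\sqrt e\,(32+1/32)<53$, the bound follows. ∎

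*Proof of the upper bounds in Theorem 3.2.* Applying Lemma B.3 at the vertices with (B-7) gives $\mathcal S_2\lesssim\alpha^{2h}$.

For the other bounds take $p=t\mathbf 1$. Then
$$G^{-1}=\Lambda^{-1}\bigl((1-t)L(0)+tL(\lambda)\bigr).$$
Let $\gamma$ be the infimum over $v$ of the half-angle cosine in Lemma B.2, with $X=L$ and $R=\sqrt\kappa$. Projection on the bisector gives
$$\|(1-t)L(0)v+tL(\lambda)v\|\ge\gamma\kappa^{-1/2}\|v\|,\qquad\text{so}\qquad\|G\|\le\kappa/\gamma . \tag{B-8}$$

**Linear scores.** Take $\lambda=\beta^{-1}h/(h+1)$. By (B-5) and (B-8), $\|G\|\lesssim1$. Since $W_0=0$, Lemma B.3 and (1) give $\mathcal S_1\lesssim\beta^h$.

**Quadratic scores: reduction to small shifts.** For any $\kappa_0>1$, the ratio $\log\alpha/\log\beta$ is bounded on $[\kappa_0,\infty)$, because it is continuous and tends to one. For $\kappa\ge\kappa_0$, the remaining upper bounds in (5) and (6) therefore follow from $\mathcal S_2\lesssim\alpha^{2h}$. So we may assume that $\varepsilon=\log\kappa$ is below a small universal constant.

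Take $\lambda=\beta^{-a}$, where $a>1$ and $a\log\beta\le1$. Then
$$\operatorname{artanh}\beta^{-1}-\operatorname{artanh}\lambda=\int_{\log\beta}^{a\log\beta}\frac{dx}{2\sinh x}\ge\frac{\log a}4 .$$
Also $\delta_R=\sinh^2(\varepsilon/4)\ge\varepsilon^2/16$ and $s_R\le\varepsilon$. Thus (B-4) gives
$$\gamma(\gamma+\varepsilon)\ge\min\{1/2,\ \varepsilon^2(\log a)/128\}. \tag{B-9}$$

Let $\mathcal T$ keep the matrix entries with $\ell(j)>\ell(k)$ and set the others to zero. The matrix $L(\lambda)^{-\top}$ vanishes at the kept entries. Therefore
$$N(\lambda)=\mathcal T(P),\qquad P=\Lambda^{-1}\bigl(L(\lambda)-L(\lambda)^{-\top}\bigr),\qquad\|P\|\le\kappa-1 . \tag{B-10}$$

**Proof of (5).** Choose a large universal $a$. For small $\varepsilon$, (B-9) gives $\gamma\ge5\varepsilon\ge\kappa(\kappa-1)$. By (B-10), each row and column of $N(\lambda)$ has norm at most $\kappa-1$.

Since $K=N(\lambda)G=GN(\lambda)$, (B-8) shows that each row and column of $K$ has norm at most one. The row and column sums of $H$ are then at most $1/4$, so we may take $\chi=2$. Lemma B.3 gives $\mathcal S_2\lesssim\beta^{2ah}$.

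**Proof of (6).** Take $a=1+A\varepsilon$ with $A\varepsilon\le1$. Then (B-9) gives $\gamma\ge A\varepsilon^2/512$.

Macaev's theorem states that $\mathcal T$ is bounded in the Schatten norm $\|\cdot\|_4$ by a universal constant (Gohberg and Krein 1970, Ch. III). By (B-10), every diagonal matrix $S$ satisfies
$$\|SN(\lambda)\|_4+\|N(\lambda)S\|_4\le C\varepsilon\|S\|_4 .$$
For nonnegative unit vectors $v,v'$, put $S=\operatorname{Diag}(\sqrt v)$ and $S'=\operatorname{Diag}(\sqrt{v'})$. Then $\|S\|_4=\|S'\|_4=1$. Use the identity $K=N(\lambda)-tN(\lambda)GN(\lambda)$ and Hölder's inequality to obtain
$$v^\top Hv'\le\tfrac14\|SKS'\|_{\mathrm F}^2\le C(\varepsilon+\varepsilon^2/\gamma)^2 .$$
Choose $A$ large and then $\varepsilon$ small, so that the right side is at most $1/2$. Since $H$ is entrywise nonnegative, $\|H\|\le1/2$, and we may take $\chi=2\sqrt d$. Lemma B.3 gives $\|\Phi\|_\infty\lesssim d\,\beta^{2(1+A\varepsilon)h}$. ∎

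### B.5 Extremal endpoints

**Realization.** Let $X=\sum_nX_n\zeta^n$ be a $2\times2$, $\sqrt\kappa$-bounded function for which $X_0$ is diagonal with positive diagonal entries. Use nodes $(n,i)$ with $0\le n\le h$ and $i\in\{1,2\}$, and give node $(n,i)$ level $n$. Let $L$ be the block lower triangular Toeplitz matrix $(X_{n-n'})$, and let $\Lambda$ be its diagonal. Take a standard normal reference and a Gaussian incident regime with
$$B^{(1)\top}=I-\Lambda^{-1}L,\qquad\Omega_1=\Lambda^{-2}.$$
The matrices $L$ and $L^{-1}$ are compressions of multiplication by $X$ and $X^{-1}$ on the Hardy space $H^2(\mathbb C^2)$. Both have norm at most $\sqrt\kappa$, so (D) and (C) hold. Products and inverses of such Toeplitz matrices correspond to products and inverses of their symbols.

We will check the singular value condition through
$$\det X\equiv1,\qquad\|X(\zeta)\|_{\mathrm F}^2=\kappa+\kappa^{-1}\quad\text{for }|\zeta|=1 . \tag{B-11}$$
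These identities make the boundary singular values equal to $\kappa^{\pm1/2}$. The maximum principle for $X$ and $X^{-1}$ then gives the condition inside the disk.

**Lemma B.4 (A zero forces growth).** *Let $f$ be analytic on $\mathbb D$, with $|f|\le\kappa$ and $f(0)=1$. Suppose that $f$ has a zero in $(0,\lambda]$, where $\lambda<1$. Then, for every $m\ge0$, the Taylor coefficients $g_n$ of $1/f$ satisfy*
$$\sum_{n=0}^m|g_n|^2\ge\kappa^{-2}(1-\lambda^2)\lambda^{-2m}.$$

*Proof.* Put $g=\sum_{n\le m}g_n\zeta^n$. Then $fg=1+\zeta^{m+1}k$, where $\|k\|_{H^2}\le\kappa\|g\|_{H^2}$. Evaluating at the zero and applying Cauchy–Schwarz gives $1\le\lambda^{m+1}\kappa\|g\|_{H^2}(1-\lambda^2)^{-1/2}$. ∎

*Proof of the lower bound in Theorem 3.1.* Let $c=c_\kappa$ and $b(\zeta)=(\alpha^{-2}-\zeta)/(1-\alpha^{-2}\zeta)$. On $\overline{\mathbb D}$, the only zero of $1+c$ is at $\alpha^{-2}$ and the only zero of $1-c$ is at $0$. Both zeros are simple. We can therefore write
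$$\frac{1+c}2=b\phi^2,\qquad\frac{1-c}2=\zeta\psi^2,$$
where $\phi,\psi$ are analytic, zero-free, continuous up to the boundary, and positive on $(-1,1)$. Define
$$X(\zeta)=\begin{pmatrix}b(\zeta^2)\phi(\zeta^2)&\zeta\psi(\zeta^2)\\-\zeta\psi(\zeta^2)&\phi(\zeta^2)\end{pmatrix}.$$
Its determinant is one. On the unit circle $|b|=1$, so
$$\|X\|_{\mathrm F}^2=|1+c(\zeta^2)|+|1-c(\zeta^2)|=\kappa+\kappa^{-1}.$$
Also $X(0)=\operatorname{Diag}(\alpha^{-1},\alpha)$, so $X$ can be realized as above.

Switch the first function on every level. Then $I+DN$ has an upper triangular symbol with diagonal entries $f=\alpha X_{11}$ and $1$. We have $f(0)=1$, $|f|\le\kappa$, and $f(1/\alpha)=0$. The first column of $(I+DN)^{-1}$ contains the first $h+1$ coefficients of $1/f$. Lemma B.4 gives
$$\mathcal A^2\ge\kappa^{-2}(1-\alpha^{-2})\alpha^{2h}.$$
If $\alpha>1+1/h$, then $1-\alpha^{-2}\ge1/(h+1)$ and the claim follows. Otherwise $\alpha^h\le e$, and the empty coalition gives $\mathcal A\ge1$. ∎

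*Proof of the lower bounds in Theorem 3.2.*

**Construction.** Now let $c=c_{\sqrt\kappa}$, $\rho=1/\beta$, and $b(\zeta)=(\zeta-\rho)/(1-\rho\zeta)$. As before, write $c^2-1=\zeta b\phi^2$, with $\phi$ zero-free and positive on $(-1,1)$. Set
$$X=\begin{pmatrix}c&\zeta b\phi\\ \phi&c\end{pmatrix}.$$
Its determinant is one. On the unit circle,
$$\|X\|_{\mathrm F}^2=2|c|^2+2|c^2-1|=(|c-1|+|c+1|)^2-2=\kappa+\kappa^{-1}.$$
Thus (B-11) holds. The function $\Psi=X(0)^{-1}X$ satisfies $\det\Psi=1$, $\|\Psi\|\le\kappa$, and
$$\operatorname{tr}\Psi(\lambda)=2c(\lambda)-\phi(0)\lambda b(\lambda)\phi(\lambda)\le2c(\lambda)\qquad(\rho\le\lambda<1). \tag{B-12}$$

Take a real singular value decomposition $X(0)=O_1\Lambda_0O_2$, and replace $X$ by $O_1^\top XO_2^\top$. This conjugates $\Psi$ by an orthogonal matrix and preserves the stated properties. Realize the resulting function as a pair of SCMs.

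The matrix $G=(I+tN)^{-1}$ has symbol
$$\bigl((1-t)I+t\Psi\bigr)^{-1}=\sum_nG_n(t)\zeta^n .$$
Put $J_{n,i}=\int_0^1(G_n(t))_{ii}^2\,dt$, so that $J_{0,i}=1$. We claim that
$$\sum_{n=0}^m(J_{n,1}+J_{n,2})\gtrsim\beta^{2m}\qquad(0\le m\le h). \tag{B-13}$$

**Proof of (B-13).** The claim is immediate if $\beta\le1+1/h$. Otherwise $1-\rho>1/(h+1)$. Choose
$$\lambda=\rho\Bigl(1+\frac1{2(h+1)}\Bigr),\qquad y_0=\tfrac12\min\{1,\ \delta_{\sqrt\kappa}(\lambda-\rho)\}^{1/2}.$$
Then $1-\lambda\ge1/(2(h+1))$, $\lambda^{-2m}\ge\beta^{2m}/e$, and $y_0\gtrsim1$. Consider
$$f_t=\det\bigl((1-t)I+t\Psi\bigr)=(1-2t)^2+t(1-t)(2+\operatorname{tr}\Psi).$$
It satisfies $f_t(0)=1$ and $|f_t|\le\kappa$.

Suppose $0\le1-2t\le y_0$, so that $2t(1-t)\ge3/8$. By (B-12) and Lemma B.1,
$$f_t(\lambda)\le\bigl(\tfrac14-\tfrac38\bigr)\delta_{\sqrt\kappa}(\lambda-\rho)<0 .$$
So $f_t$ has a zero in $(0,\lambda)$. By Lemma B.4, the coefficients $g_n(t)$ of $1/f_t$ satisfy $\sum_{n\le m}g_n(t)^2\gtrsim\beta^{2m}$.

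The inverse formula for $2\times2$ matrices gives
$$\operatorname{tr}\bigl((1-t)I+t\Psi\bigr)^{-1}=\frac1{1-t}\Bigl(1+\frac{1-2t}{f_t}\Bigr).$$
Hence, for these $t$ and every $n\ge0$,
$$\sum_i(G_n(t))_{ii}^2\ge\tfrac12(\operatorname{tr}G_n(t))^2\ge\tfrac12(1-2t)^2g_n(t)^2 .$$
The integral of $(1-2t)^2$ over this range of $t$ is $y_0^3/6\gtrsim1$. This proves (B-13).

**Linear scores.** Give the incident noise mean $\mathbf e_{(0,i)}$, and use the score $x_{(2n,i)}$ with $2n\le h$. For $n\ge1$, (B-6) and the identity $tNG=I-G$ give
$$\partial_{\mathtt F_{(n,i)}}\widetilde T(t\mathbf 1)=-G_{(2n,i),(n,i)}\,(tNG)_{(n,i),(0,i)}=(G_n(t))_{ii}^2 .$$
Thus $\Phi_{\mathtt F_{(n,i)}}=J_{n,i}$. For $n=0$, we have $\Phi_{\mathtt Q_{(0,i)}}=1=J_{0,i}$.

Apply (B-13) with $m=\lfloor h/2\rfloor$ and choose the largest term. Since $\beta\le\sqrt\kappa$, the corresponding problem satisfies
$$\|\Phi\|_\infty\ge1\qquad\text{and}\qquad\|\Phi\|_\infty\gtrsim\beta^h. \tag{B-14}$$

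**Quadratic scores.** Keep the same means and use $\tau=\|x\|^2$. Put $j=(0,i)$. Switching $\mathtt Q_j$ increases the second moment of its noise by $\omega_j^{(1)}\ge1/\kappa$, and all other noise means vanish. Its marginal contribution is therefore $\omega_j^{(1)}\|(I+DN)^{-1}\mathbf e_j\|^2$.

The mean identity in (B-6), applied to deterministic $\xi$, gives $\mathbb E(I+DN)^{-1}=G$. By Jensen's inequality,
$$\Phi_{\mathtt Q_j}\ge\kappa^{-1}\sum_{n=0}^hJ_{n,i}.$$
By (B-13), this is $\gtrsim\beta^{2h}$ for one of the two choices of $i$. ∎

### B.6 Plug-in error and sample complexity

*Proof of Theorem 4.1.* Assume $\eta>0$. Let $\Theta$ collect the endpoint slopes, means, and variances, and put $\Theta_s=\Theta+s(\widehat\Theta-\Theta)$. Directed paths have at most $h$ edges, so $s\mapsto\Phi_u(\Theta_s)$ is a polynomial of degree at most $2h+2$.

For $|s|\le\delta/\eta$, the whitening matrices of $\Theta_s$ are
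$$V_{r,s}=V_r\,(I-sE_r)^{-1}\bigl(I+s(\widehat\Omega_r\Omega_r^{-1}-I)\bigr)^{1/2}.$$
The product of the last two factors has singular values in $[e^{-2\delta},e^{2\delta}]$. So $\Theta_s$ satisfies (C) with $e^{8\delta}\kappa$, and every norm in (N) is at most two.

Halve the score and multiply the means by $a/2$, where $|a|\le1$. The resulting problem is admissible. Its attribution is a polynomial $P(a)$ of degree at most two, so $P(2)=P(-1)-3P(0)+3P(1)$. Hence
$$|\Phi_u(\Theta_s)|=2|P(2)|\le14\,\mathcal S_k(h,e^{8\delta}\kappa).$$

Bernstein's inequality states that a polynomial of degree $n$ bounded by $M$ on $[-S,S]$ has derivative at most $nM/\sqrt{S^2-s^2}$ in absolute value at $s$. Apply it with $S=\delta/\eta\ge2$ and integrate over $s\in[0,1]$. The resulting constant is $56/\sqrt3<33$. ∎

*Proof of Theorem 4.2.* For the upper bound, regress each variable on an intercept and all variables of lower level. Take $n\ge2d+4$. In regime $r$, the vector $y=V_r^{-1}x$ is Gaussian with identity covariance and $\|\mathbb Ey\|^2\le\kappa$. If node $j$ has $k_j$ regressors, the three errors are as follows.

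- Row $j$ of $E_r$ is the fitted slope vector of $y_j$ on $k_j$ coordinates independent of it. Its expected squared norm is $k_j/(n-k_j-2)$.
- The unbiased variance estimate has relative mean squared error $2/(n-k_j-1)$.
- The intercepts satisfy $\Omega_r^{-1/2}(\widehat\mu^{(r)}-\mu^{(r)})=\bar y-\mathbb Ey-E_r\bar y$, where the sample mean $\bar y$ is independent of $E_r$.

Together these give $\mathbb E\eta^2\le C\kappa^2d^2/n$. Markov's inequality, Theorem 4.1, and $\mathcal S_k\ge1$ give the upper bound.

For the lower bound, take the problem in (B-14), adding isolated unchanged nodes if needed. Put $J=\|\Phi\|_\infty\ge1$. Replace its incident noise mean by $\pm\mathbf e_{(0,i)}/J$. Both problems are admissible, and their Shapley vectors are $\pm\Phi/J$.

The two problems differ only in this mean. The Kullback–Leibler divergence between their incident laws is at most $2\kappa/J^2$. An estimator with error at most $1/2$ distinguishes them, and so does the correct sign of a largest attribution. Success with probability $2/3$ requires total variation distance at least $1/3$ between the two sample laws. Pinsker's inequality gives $n\ge J^2/(9\kappa)\gtrsim\beta^{2h}$. ∎

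*Proof of Corollary 4.3.* For fixed $\kappa$, combine Theorem 4.2 with (4). Let $h\to\infty$ and then $\delta\to0$, using the continuity of $\beta$.

For $\log\kappa=\nu/\log h$, take $\delta=(\log\kappa)^2$. By (3), $h\log\beta(e^{8\delta}\kappa)=O(h^{1-\pi^2/\nu})$. By (5), the upper bound in Theorem 4.2 is polynomial when $\nu\le\pi^2$. The lower bound is superpolynomial when $\nu>\pi^2$. ∎

## References

Agler, J., Lykova, Z. A., and Young, N. J. (2024). On the operators with numerical range in an ellipse. arXiv:2311.00680.

Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.

Benaïm, M., Le Borgne, S., Malrieu, F., and Zitt, P.-A. (2014). On the stability of planar randomly switched systems. *Annals of Applied Probability* 24, 292–311.

Budhathoki, K., Janzing, D., Blöbaum, P., and Ng, H. (2021). Why did the distribution change? *AISTATS*, 1666–1674.

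Caraker, D., Arnold, B., and Rhoads, D. (2026). The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.

Chen, X., and Xiang, S. (2006). Computation of error bounds for P-matrix linear complementarity problems. *Mathematical Programming* 106.

Combes, J. M., and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34.

Drmač, Z., Omladič, M., and Veselić, K. (1994). On the perturbation of the Cholesky factorization. *SIAM Journal on Matrix Analysis and Applications* 15.

Edelman, A., and Mascarenhas, W. F. (1995). On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications* 2.

Frye, C., Rowat, C., and Feige, I. (2020). Asymmetric Shapley values: Incorporating causal knowledge into model-agnostic explainability. *NeurIPS*.

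Gohberg, I. C., and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Kanas, S., and Sugawa, T. (2006). On conformal representations of the interior of an ellipse. *Annales Academiae Scientiarum Fennicae Mathematica* 31, 329–348.

Khargonekar, P. P., and Tannenbaum, A. (1985). Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control* 30.

Lawley, S. D., Mattingly, J. C., and Reed, M. C. (2014). Sensitivity to switching rates in stochastically switched ODEs. *Communications in Mathematical Sciences* 12, 1343–1352.

Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

Quintas-Martinez, V., Bahadori, M. T., Santiago, E., Mu, J., Janzing, D., and Heckerman, D. (2024). Multiply-robust causal change attribution. *ICML*. arXiv:2404.08839.

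Takada, M., and Shingaki, R. (2026). What moved the alarm score? Causal attribution with exact computation and scarce-incident estimation. arXiv:2610.27534.

Zhou, J., Janzing, D., Tsang, S., Blöbaum, P., and Visentini Scarzanella, M. (2026). A unified approach to interpretable causal root cause attribution. arXiv:2608.29735.
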